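# Round-Efficient Reinforcement Learning in Stochastic Environments via Episodic Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many target updates are needed to assemble a good policy from pieces of replayed episodes. Consider a finite stochastic MDP with horizon $H$ and nonnegative rewards totaling at most 1, and episodes generated by an unknown, history-dependent behavior. Suppose that the trajectories of a policy $\pi$ can be cut, even in hindsight, into $N$ pieces on average, each used at most $C$ times as often as it is replayed. We propose Episodic Splicing Update (ESU). Given $C$ and $H$, it comes within $\varepsilon$ of the return of $\pi$ after $O\big(\frac N\varepsilon\log^2\frac{2CH}{\varepsilon}\big)$ rounds of least-squares regression, each solved to inverse-polynomial accuracy. We also prove that $\Omega(N/\varepsilon)$ rounds are necessary when $C,H\ge N/\varepsilon$, for all algorithms that evaluate their predictors only along the sampled episode. For this class, the worst-case cost of stitching is thus determined in both $N$ and $\varepsilon$ up to logarithmic factors.

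## 1 Introduction

Deep $Q$-Network (DQN) [2] freezes a target network, regresses on the labels it produces, and repeats. We call one such period a *round*. One-step targets move a reward back by one transition per round, which is slow when rewards are delayed.

Episodic Backward Update (EBU), by Lee, Choi and Chung [1], moves a reward through a whole episode at once. Its max operator also lets values cross from one episode to another. In a deterministic tabular task, if the best path consists of $N$ pieces of stored episodes, then $N$ backward passes over the memory suffice, however long the pieces are. No stored episode has to be good as a whole.

Two problems stand between this observation and a general theorem. **(1)** In a stochastic environment, the pieces that look best are often lucky. EBU limits the resulting bias with a small diffusion factor $\beta$, which also damps distant rewards geometrically. **(2)** A replay memory mixes many unlabeled policies. A useful continuation may be rare among the episodes through a state, and a regression averages it away.

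We propose Episodic Splicing Update (ESU), which overcomes both problems. For **(1)**, it lets lucky pieces be selected and charges a price for luck under which the objective is the ordinary expected return. For **(2)**, it reweights the pieces multiplicatively, so that rarity costs only a logarithm. The main technical step shows that the price of luck is smooth in the weights, with a constant logarithmic in the horizon.

Section 3 describes the method. Section 4 states its $\tilde O(N/\varepsilon)$ guarantee, which assumes accurate regressions and a known coverage bound, and a matching lower bound for local algorithms. Section 5 bounds $N$ for several kinds of replay memory. Our results concern the number of rounds and the return of the output policy. We do not estimate $Q^*$ at every state, and our sample bound is polynomial but not optimized.

## 2 Background

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a terminal state $\bot\notin\mathcal S$, and an initial distribution $\rho$. Action $a$ in state $s$ gives an outcome $o=(r,s')$ drawn from a finitely supported law $P(\cdot|s,a)$. **Throughout, every feasible path has at most $H$ steps and nonnegative rewards that sum to at most 1.** Returns are undiscounted. We write $J(\pi)$ for the expected return, and $V^\pi,Q^\pi$ for the value functions of a Markov policy.

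The replay distribution $D$ is the law of an episode $\tau=(s_1,a_1,r_1,\dots,s_{T+1}=\bot)$ under an arbitrary randomized, history-dependent behavior. A mixture of past policies is one example. The learner knows neither $P$ nor the behavior.

Backward replay goes back to Lin [3]. Standard guarantees for fitted value iteration use a number of rounds that grows linearly with the effective horizon [4]. Several methods lengthen the backup. Retrace [5] truncates importance ratios. Optimality Tightening [6] and Long-Horizon $Q$-Learning [7] penalize violations of multi-step inequalities. Highway learning [8] and Horizon-Scalable $Q$-Learning [9] gate multi-step returns. Transitive RL [10] obtains logarithmic recursion depth for deterministic goal-reaching tasks. We know of no published bound on the number of rounds in terms of the number of pieces for stochastic MDPs with unknown behavior.

Other work separates skill from luck. Conditioning on high returns fails under stochastic dynamics [11]. Dichotomy of Control [12] proves consistency when the conditioning variable carries no information about transitions, and Pan and Schölkopf [13] decompose returns into skill and luck terms. These results do not give a rate for stitching.

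We build on the following ideas. The variational form of the return comes from planning as inference [14], and its version with optimistically tilted dynamics appears in Eysenbach et al. [15]. Entropic optimization of occupancy measures is used in [16, 17]. Our potential update adapts Sherman's area-convex regularizer [18, 19] with an optimistic step [20]. The smoothness proof uses self-normalized martingales [21, 22], and the lower bound is a locality argument in the style of Linial [23].

## 3 Proposed Methods

### 3.1 Splicing Episodes

A two-step task shows problem (1). A safe action ends the episode with reward $\frac12+\frac\beta8$. A risky action leads to a state with two actions, each paying a fair coin flip $r\in\{0,1\}$. Even with correct values at that state, the EBU target of the risky action is $\max\{\beta r+\frac{1-\beta}2,\frac12\}$, whose mean is $\frac12+\frac\beta4$. So for any $\beta>0$ there is a task in which the backward target prefers the worse action.

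We first define what it means for a policy to be made of replayed pieces. For $1\le i<j\le T+1$, let $\tau_{i:j}$ be the path $(s_i,a_i,r_i,\dots,s_j)$. For a path $\xi$, let
$$n(\xi)=\mathbb E_D\,\#\{(i,j):\tau_{i:j}=\xi\}.$$

**Definition 1 (Spliceable policy).** A policy $\pi$, possibly randomized and history-dependent, is *$(N,C)$-spliceable* if there is a rule for cutting its episodes into consecutive pieces such that

- the expected number of pieces is at most $N$;
- for every path $\xi$, the expected number $\nu(\xi)$ of pieces equal to $\xi$ satisfies $\nu(\xi)\le C\,n(\xi)$.

The rule may be random and may depend on the entire episode. The learner is not told $\pi$, $N$ or the rule.

### 3.2 Paying for Luck

A *fragment* $x=(\xi,c)$ is a path with a mark $c\in\{0,1\}$. Mark 1 means that we collect the last reward $r_{\rm last}$ of the path and stop. The fragment starts at the first state $x^-$ of $\xi$. It ends at $x^+$, which is the last state of $\xi$ if $c=0$ and is $\bot$ if $c=1$.

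The *steps* of $x$ are tuples $y=(s,a,o,c)$. The last step carries the mark of $x$, and all other steps carry mark 0. With $0^0=1$, define
$$n(x)=n(\xi)\,r_{\rm last}^{\,c},\qquad P^+(o,c|s,a)=P(o|s,a)\,r^c,\qquad \langle f,g\rangle=\sum_x n(x)f(x)g(x).$$
The kernel $P^+$ has total mass $1+\mathbb E[r|s,a]$. This excess mass is how rewards enter the objective.

Positive weights $\omega(x)$ induce a measure on steps,
$$d_\omega(y)=\sum_x n(x)\,\omega(x)\,\#\{\text{steps of }x\text{ equal to }y\}.$$
Let $P_\omega(o,c|s,a)$ be its conditional law. These are the dynamics that the reweighted data appear to follow. Set
$$q_\omega=\frac{P_\omega}{P^+},\qquad L_\omega(x)=\sum_{y\in x}\log q_\omega(y),\qquad \Phi(\omega)=\langle\omega,L_\omega\rangle .$$
We call $\Phi$ the *price* of $\omega$. It is convex, because it is the relative entropy between the measures $d_\omega(y)$ and $d_\omega(s,a)P^+(o,c|s,a)$, both linear in $\omega$.

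A *potential* is a function $W:\mathcal S\to[0,1]$, extended by $W(\bot)=0$. It plays the role of $\log(1+V)$. Define
$$A_W(x)=W(x^+)-W(x^-),\qquad R_W(x)=\tfrac12\big(W(x^-)^2+W(x^+)^2\big),$$
$$\Psi(\omega,W)=\mathbb E_\rho e^{W}-1+\langle\omega,A_W\rangle-\Phi(\omega).$$
The weights maximize $\Psi$. The potential minimizes it, which forces the selected fragments to join end to end. Cloning the actions of the reweighted data earns at least $\min_W\Psi(\omega,W)$ (Lemma 3).

The ratio $q_\omega$ can be learned without a transition model. For step $t$ of an episode, let
$$w_t^0=\sum_{i\le t<j}\omega(\tau_{i:j},0)+\sum_{i\le t<j-1}r_{j-1}\,\omega(\tau_{i:j},1),\qquad w_t^1=\sum_{i\le t}\omega(\tau_{i:t+1},1),\qquad w_t=w_t^0+r_tw_t^1. \tag{1}$$
Pool the steps of replayed episodes. Let $u^c(s,a,o)$ be the regression function of $w_t^c$ on the transition, and let $u(s,a)$ be that of $w_t$ on the state and action. If $d^D(s,a)$ is the expected visit count under $D$, then $d_\omega(y)=d^D(s,a)P^+(o,c|s,a)u^c(s,a,o)$. Hence
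$$q_\omega(s,a,o,c)=u^c(s,a,o)/u(s,a). \tag{2}$$

### 3.3 Episodic Splicing Update

Given $C\ge1$ and $\varepsilon\in(0,1]$, set
$$M=8CH^3,\qquad B=2\log\frac{10M}{\varepsilon},\qquad \eta=\frac1{100B},\qquad \lambda=\frac1{50},\qquad \alpha=\frac{\varepsilon\eta}{16H^2}.$$
Let $\mathrm{clip}$ be the projection onto $[-B,B]$, and let $\ell_\omega=\mathrm{clip}(L_\omega)$. We abbreviate $A_{W_k}$ and $R_{W_k}$ to $A_k$ and $R_k$.

---

**Algorithm 1: Episodic Splicing Update**

Initialize $\theta_0\equiv-\log(2H^2)$ and $W_{-1}=W_0\equiv0$. For $k=0,\dots,K$:

1. **Weights.** Set $\omega_k=\alpha+\min\{2CH,e^{\theta_k}\}$.
2. **Price.** Using the labels (1) for $\omega_k$, fit $\hat u^0,\hat u^1,\hat u$ with values in $[\alpha,M]$. Set $\hat\ell_k(x)=\mathrm{clip}\big(\sum_{y\in x}\log(\hat u^c/\hat u)(y)\big)$.
3. **Potential** (if $k\ge1$). Fit $W_k$ with values in $[0,1]$ to the following examples from each episode.
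   - For each fragment $x$ and each nonterminal endpoint $x^\pm$, use input $x^\pm$, weight $r_{\rm last}^c\,\omega_k(x)$, and label $\frac{\omega_{k-1}(x)}{\omega_k(x)}W_{k-1}(x^\pm)\mp\frac\eta\lambda$.
   - Use input $s_1$, weight 1, and label $W_{k-1}(s_1)-\frac\eta\lambda e^{W_{k-1}(s_1)}$.
4. **Scores.** Set $\theta_{k+1}=\theta_k+\eta(2A_k-A_{k-1}-\hat\ell_k)-\lambda(R_k-R_{k-1})$.

**Output.** Let $\bar\omega=\frac1K\sum_{k=1}^K\omega_k$. Fit a Markov policy $\hat\pi(\cdot|s_t)$ to the one-hot vector of $a_t$, using the weights $w_t$ of $\bar\omega$.

---

All fits are by least squares. Scores are not stored: on a sampled episode they are recomputed from earlier predictors in $O(kH^2)$ operations. The labels of iteration $k$ use only predictors from earlier iterations, and the policy can be fitted during iteration $K$. The algorithm therefore takes $K+1$ rounds.

The loss of a predictor is the expectation under $D$ of its weighted squared errors, summed over the examples of one episode. A fit is *$\delta$-accurate* if its loss is within $\delta$ of the minimum over all functions with the stated range.

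## 4 Theoretical Convergence

### 4.1 Upper Bound for Stochastic MDPs

**Theorem 1.** *Take any MDP and replay distribution as in Section 2. Suppose that every fit in Algorithm 1 is $\delta$-accurate, where*
$$\delta=\frac{\alpha^2\varepsilon^2}{1024\,M^2H|\mathcal A|}.$$
*Then, for every $K\ge1$, every $N$ and every $(N,C)$-spliceable policy $\pi$,*
$$J(\hat\pi)\ \ge\ J(\pi)-\frac\varepsilon2-\frac{100NB^2}{K}.$$
*In particular, $K\ge200NB^2/\varepsilon$ gives $J(\hat\pi)\ge J(\pi)-\varepsilon$.*

The proof is in Appendix A. It compares the weights with those of $\pi$ tilted toward its rewarded outcomes. This comparator is lucky, but its gain and its price cancel exactly, so no bias has to be suppressed by a small step size. Smoothness of the price then allows steps of order $1/B$. The terms $R_k$ allow the potential to move equally fast, even though it acts at $N$ junctions.

**Corollary 1.** *Suppose that each fit minimizes the empirical loss over a class of at most $\mathcal N$ functions that contains a $(\delta/2)$-accurate one. Then $O\big(H^2M^4\delta^{-2}\log(2K\mathcal N/\delta')\big)$ fresh episodes per round give the conclusion of Theorem 1 with probability at least $1-\delta'$.*

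Lookup tables with entries on an inverse-polynomial grid always meet this condition. In tabular MDPs, polynomially many episodes therefore suffice with no approximation assumption.

### 4.2 Lower Bound for Local Algorithms

**Definition 2 (Local algorithm).** In each round, a local algorithm fits any number of predictors. The input of a predictor is a state, a state-action pair or a transition, and we say that the input is *at* its first state.

The loss attached to a step may be any function of the sampled episode and of the earlier predictors at the nonterminal states of that episode. Fits minimize the expected loss exactly at each input, with a fixed rule for ties. The output $\hat\pi(\cdot|s)$ is a function of $s$ and the predictors at $s$.

The algorithm may be randomized, and it may receive $m$ bits of arbitrary side information about the instance. It has *window* $w$ if the loss at step $t$ sees only the part of the episode from $s_{t-w}$ to $s_{t+w}$ and the predictors there.

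With exact fits, DQN, $n$-step $Q$-learning, EBU and ESU are all local. Side information covers tuning and global statistics of finite precision. Planning inside a learned model is not local.

**Theorem 2.** *Fix any $m$.*

*(a) Let $N\ge4$ and $0<\varepsilon\le1/8$. Suppose that a local algorithm has expected suboptimality at most $\varepsilon$ on every instance that has an $(N,C)$-spliceable optimal policy with $C,H\le N/\varepsilon$. Then it uses more than $N/(32\varepsilon)$ rounds.*

*(b) Let $H\ge4$ be even. Suppose that a local algorithm with window $w$ has expected suboptimality at most $1/8$ on every instance of horizon $H$ that has a $(1,2)$-spliceable optimal policy. Then it uses more than $(H-2)/(2w)$ rounds.*

The proof is in Appendix B. Since $C$ and $H$ are upper bounds, part (a) shows that Theorem 1 is optimal among local algorithms, up to $O(B^2)$, whenever $C,H\ge N/\varepsilon$. Part (b) shows that replaying transitions or short windows cannot give such a guarantee.

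## 5 Analysis of the Number of Pieces

Write $d^\pi$ for the expected visit counts of a policy $\pi$.

**Proposition 1.**

*(a) If $d^\pi(s,a)\le C_0\,d^D(s,a)$ for all $(s,a)$, then $\pi$ is $(H,C_0)$-spliceable.*

*(b) Let $D$ be a mixture that gives weight at least $p$ to each of the Markov policies $\mu_1,\mu_2,\dots$. Let $\pi$ run in legs, following one $\mu_b$ during each leg, with at most $N$ legs on average. Suppose that the expected number of legs that begin at $s$ with $\mu_b$ is at most $C_0\,d^{\mu_b}(s)$, for all $s$ and $b$. Then $\pi$ is $(N,C_0/p)$-spliceable.*

*(c) Let $D$ give weight at least $p$ to a Markov policy $\mu$. Let $\pi$ be Markov with $d^\pi(s,a)\le C_0\,d^\mu(s,a)$ for all $(s,a)$. Then $\pi$ is $(1+e\,\mathrm{KL}(\pi\|\mu),\,eC_0/p)$-spliceable, where $\mathrm{KL}$ is taken between the laws of whole episodes.*

Combining these bounds with Theorem 1 gives the following numbers of rounds. Logarithms of $H$, $C_0$, $1/p$ and $1/\varepsilon$ are hidden.

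| Comparator, with the coverage stated above | Rounds of ESU |
|---|---|
| (a) Any policy whose transitions are covered | $\tilde O(H/\varepsilon)$ |
| (b) A policy that chains $N$ unlabeled logged skills | $\tilde O(N/\varepsilon)$ |
| (c) A policy near an unknown logged policy $\mu$ | $\tilde O\big((1+\mathrm{KL}(\pi\Vert\mu))/\varepsilon\big)$ |

One run with a sufficiently large $C$ satisfies all three guarantees, since the updates do not depend on $N$.

## 6 Conclusion

Backward replay suggests that learning should pay for each junction between episodes, and almost nothing for the steps in between. We proved that this holds in stochastic environments with unknown behavior, given coverage of the pieces and accurate regressions. The resulting rate $\tilde O(N/\varepsilon)$ is optimal for local algorithms up to logarithmic factors when $C,H\ge N/\varepsilon$. We have not tested ESU experimentally, and reducing the regression accuracy it requires remains open.

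## Appendix A  Proof of Theorem 1

Call $\omega$ *admissible* if $\alpha\le\omega\le4CH$. Every $\omega_k$ is admissible, and so is $\bar\omega$. An episode has at most $H^2$ pairs $(i,j)$, so the sum of $r_{\rm last}^c$ over its fragments is at most $2H^2$. It follows that $\langle1,1\rangle\le2H^2$, that admissible weights have $\langle\omega,1\rangle\le M$, and that the labels (1) lie in $[\alpha,M]$. Sums below range over fragments and steps of positive measure.

### A.1 Three properties of the price

**Lemma 1 (Smoothness).** *Let $\omega,\omega'$ be admissible, and suppose that $g=\omega'/\omega-1$ satisfies $|g|\le1/3$. Then*
$$\Phi(\omega')\le\langle\omega',\ell_\omega\rangle+12B\langle\omega,g^2\rangle+\varepsilon/16.$$

*Proof.* Write $L=L_\omega$ and $z=P_{\omega'}/P_\omega-1$. Since $d_{\omega'}/d_\omega\in[2/3,4/3]$, we have $|z|\le1$. Under $P_\omega(\cdot|s,a)$ the function $z$ has mean zero. Let $\sigma^2(s,a)$ be its variance, and set
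$$Z(x)=\sum_{y\in x}z(y),\qquad v(x)=\sum_{y\in x}\big(z(y)^2+\sigma^2(s,a)\big)\le2H,\qquad \Gamma=\sum_{s,a}d_{\omega'}(s,a)\sigma^2(s,a).$$
The mean of $z$ under $P_{\omega'}$ is $\sigma^2$. Therefore $\langle\omega',Z\rangle=\Gamma$, while $\langle\omega,Z\rangle=0$. This gives
$$\Gamma=\langle\omega,gZ\rangle,\qquad \langle\omega,v\rangle=2\sum_{s,a}d_\omega(s,a)\sigma^2(s,a)\le3\Gamma, \tag{3}$$
and also
$$\Phi(\omega')=\langle\omega',L\rangle+\sum_yd_{\omega'}(y)\log(1+z(y))\le\langle\omega',L\rangle+\Gamma. \tag{4}$$

The steps of a fragment may be strongly correlated under $\omega$. We control $Z$ by passing to $D$. If $f\ge0$ satisfies $\sum_{o,c}P^+(o,c|s,a)f(s,a,o,c)\le1$ at every replayed $(s,a)$, then
$$\sum_xn(x)\prod_{y\in x}f(y)\le H^2. \tag{5}$$
Indeed, fix $(i,j)$, sum over the last mark, and take conditional expectations from the last step to the first. Each step contributes a factor of at most 1, whatever the behavior.

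The inequality $e^{a-a^2/2}\le1+a+a^2/2$ holds for all real $a$. It shows that, for each real $t$, the function $f=q_\omega\exp\big(tz-t^2(z^2+\sigma^2)/2\big)$ meets the condition of (5). Thus
$$\sum_xn(x)\exp\big(L+tZ-t^2v/2\big)\le H^2.$$
Let $v_0=\varepsilon/(8M)$ and $Y=Z^2/(2(v+v_0))$. Integrating over a centered Gaussian $t$ of variance $1/v_0$ turns $e^{tZ-t^2v/2}$ into $e^Y\sqrt{v_0/(v+v_0)}$. Hence
$$\sum_xn(x)e^{L+Y}\le H^2\sqrt{3H/v_0}.$$
Put $\psi=(L+Y-B)_+\le e^{L+Y-B}$. Since $8H\le M$ and $e^{-B}=\varepsilon^2/(100M^2)$,
$$\max\{\langle\omega,\psi\rangle,\langle\omega',\psi\rangle\}\le\frac M2\,e^{-B}\sqrt{24HM/\varepsilon}\le\frac\varepsilon{100}.$$

Let $h=(-B-L)_+$, so that $Y\le2B+h+\psi$. By the arithmetic-geometric mean inequality, $gZ\le(v+v_0)/6+3g^2Y$. Inserting this in (3) gives $\Gamma\le\Gamma/2+v_0M/6+3\langle\omega,g^2Y\rangle$. Since $6g^2\omega\le\frac23\omega\le\omega'$, we obtain
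$$\Gamma\le\frac\varepsilon{24}+12B\langle\omega,g^2\rangle+\langle\omega',h\rangle+\frac\varepsilon{100}.$$
Finally, $L\le\ell_\omega-h+\psi$. Substitute both bounds in (4). The terms $\langle\omega',h\rangle$ cancel, and $\frac1{24}+\frac2{100}\le\frac1{16}$. ∎

**Lemma 2 (Comparator).** *If $\pi$ is $(N,C)$-spliceable, there is $\omega^*$ with $0\le\omega^*\le2CH$ and $\langle\omega^*,1\rangle\le2N$ such that, for every potential $W$ and admissible $\omega$,*
$$\mathbb E_\rho e^W+\langle\omega^*,A_W-\ell_\omega\rangle\ \ge\ 1+J(\pi)-\varepsilon/100.$$

*Proof.* From an episode of $\pi$ form the following *runs*:

- the whole episode, with mass 1 and all marks 0;
- for each $t$, its first $t$ steps, with mass $r_t$ and last mark 1.

Let $\mathsf Q[\cdot]$ denote the expected mass-weighted sum over runs, so that $\mathsf Q[1]=1+J(\pi)$. Each run inherits the cuts of its episode and so splits into fragments. Define $\omega^*$ by
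$$n(x)\,\omega^*(x)=\mathsf Q[\text{number of fragments of the run equal to }x].$$

The runs of an episode have total mass at most 2. This gives $\langle\omega^*,1\rangle\le2N$, and for $x=(\xi,0)$ it bounds the right side by $2\nu(\xi)\le2Cn(x)$. For $x=(\xi,1)$, the right side is $r_{\rm last}\sum_{\xi'}\nu(\xi')$, summed over paths $\xi'$ with prefix $\xi$. An occurrence of $\xi$ in a replayed episode has at most $H$ such extensions, so this is at most $CHn(x)$. Thus $\omega^*$ is well defined and at most $2CH$.

Along a run, $A_W$ telescopes to $-W(s_1)$. Using $-a\ge1-e^a$,
$$\langle\omega^*,A_W-\ell_\omega\rangle\ge1+J(\pi)-\mathsf Q\Big[e^{W(s_1)}\prod_{x\text{ in the run}}e^{\ell_\omega(x)}\Big]. \tag{6}$$
Let $y_t$ be the steps of the run. Since $e^{\ell_\omega}\le\max\{e^{L_\omega},e^{-B}\}$,
$$\prod_xe^{\ell_\omega(x)}\le\sum_{\mathcal I}e^{-B|\mathcal I|}\prod_{t\notin\bigcup\mathcal I}q_\omega(y_t),$$
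where $\mathcal I$ ranges over all sets of intervals of $\{1,\dots,H\}$. Indeed, one term of the sum takes $\mathcal I$ to be the fragments with $L_\omega<-B$. The right side no longer depends on the cuts.

Fix $\mathcal I$ and $s_1$. The $\mathsf Q$-value of $\prod_{t\notin\bigcup\mathcal I}q_\omega(y_t)$ is the total mass of runs when $\pi$ faces the kernel $P_\omega$ outside $\bigcup\mathcal I$ and the kernel $P^+$ inside. Here $P_\omega$ is defined wherever it is needed, because $\pi$ visits only replayed state-action pairs.

Without the mark-1 part of $P^+$, both are probability kernels and the mass is 1. That part adds the expected reward at times in $\bigcup\mathcal I$, which is at most 1 because all paths are feasible. So the mass is 1 for $\mathcal I=\emptyset$ and at most 2 otherwise. Moreover,
$$\sum_{\mathcal I\ne\emptyset}e^{-B|\mathcal I|}\le(1+e^{-B})^{H^2}-1\le2H^2e^{-B}.$$
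The $\mathsf Q$-term in (6) is therefore at most $(1+4H^2e^{-B})\,\mathbb E_\rho e^W\le\mathbb E_\rho e^W+\varepsilon/100$. ∎

**Lemma 3 (Policy extraction).** *Let $\omega$ be admissible, and let $\pi_\omega(a|s)=d_\omega(s,a)/d_\omega(s)$. For any Markov policy $\hat\pi$, the potential $U=\log(1+V^{\hat\pi})$ satisfies*
$$\Psi(\omega,U)\le J(\hat\pi)+\tfrac12\sum_sd_\omega(s)\,\|\pi_\omega(\cdot|s)-\hat\pi(\cdot|s)\|_1 .$$

*Proof.* We have $\mathbb E_\rho e^U-1=J(\hat\pi)$. Let $y^+$ be $s'$ if the step $y$ has mark 0, and $\bot$ otherwise. Telescoping inside each fragment gives
$$\langle\omega,A_U\rangle-\Phi(\omega)=\sum_yd_\omega(y)\log\frac{e^{U(y^+)-U(s)}}{q_\omega(y)}.$$
By the Bellman equation, $\sum_{o,c}P^+(o,c|s,a)e^{U(y^+)}=1+Q^{\hat\pi}(s,a)$. Jensen's inequality at each state therefore bounds the sum by
$$\sum_sd_\omega(s)\log\frac{1+\sum_a\pi_\omega(a|s)Q^{\hat\pi}(s,a)}{1+\sum_a\hat\pi(a|s)Q^{\hat\pi}(s,a)}.$$
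As $Q^{\hat\pi}\in[0,1]$, each logarithm is at most $\frac12\|\pi_\omega(\cdot|s)-\hat\pi(\cdot|s)\|_1$. ∎

### A.2 The two updates

Fix any potential $U$. For the analysis only, set $W_{K+1}=U$. Define
$$\Delta_k(x)=(W_{k+1}-W_k)(x^-)^2+(W_{k+1}-W_k)(x^+)^2,$$
$$\Xi=\lambda\sum_{k=1}^K\big\langle\omega_k,\ R_{k+1}-R_k-\tfrac12\Delta_k\big\rangle .$$
The next two lemmas contain $\Xi$ with opposite signs.

**Lemma 4 (Potential update).**
$$\eta\sum_{k=1}^K\Big(\mathbb E_\rho[e^{W_k}-e^U]+\langle\omega_k,A_k-A_U\rangle\Big)\le\lambda+\Xi+2\lambda K\sqrt{M\delta}.$$

*Proof.* Let $\mathrm{out}_k(s)$ and $\mathrm{in}_k(s)$ be the sums of $n(x)\omega_k(x)$ over fragments with $x^-=s$ and with $x^+=s$, respectively. Put
$$m_k=\mathrm{out}_k+\mathrm{in}_k+\rho,\qquad b_k=\mathrm{out}_k-\mathrm{in}_k-\rho\,e^{W_{k-1}}.$$
Up to a constant, the loss in step 3 is $\sum_s\big[m_kW^2-2W(m_{k-1}W_{k-1}+\frac\eta\lambda b_k)\big]$, and $\sum_sm_k\le3M$. Compare $W_k$ with $W_k+t(U-W_k)$ for $t=\sqrt{\delta/M}\le1$. By $\delta$-accuracy,
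$$\sum_s\Big(m_kW_k-m_{k-1}W_{k-1}-\frac\eta\lambda b_k\Big)(U-W_k)\ge-\frac\delta{2t}-\frac{3Mt}2=-2\sqrt{M\delta}.$$
Summation by parts, with $W_0=0$ and $W_{K+1}=U$, gives
$$\eta\sum_{k=1}^K\sum_sb_k(U-W_k)\le\lambda\sum_{k=1}^K\sum_sm_kW_k(W_{k+1}-W_k)+2\lambda K\sqrt{M\delta}.$$
Use $a(b-a)=\frac12(b^2-a^2)-\frac12(b-a)^2$ in the double sum on the right. The part $\mathrm{out}_k+\mathrm{in}_k$ of $m_k$ contributes exactly $\Xi$. The part $\rho$ contributes at most
$$\frac\lambda2-\frac\lambda2\sum_{k=1}^K\mathbb E_\rho(W_{k+1}-W_k)^2 .$$

By convexity and Taylor's theorem on $[0,1]$,
$$e^{W_k}-e^U\le e^{W_{k-1}}(W_k-U)+2(W_k-W_{k-1})^2.$$
So the $k$-th summand of the lemma is at most $\sum_sb_k(U-W_k)+2\,\mathbb E_\rho(W_k-W_{k-1})^2$. Since $2\eta\le\lambda/2$, the negative sum above absorbs these squares for $k\ge2$. The square for $k=1$ costs at most $\lambda/2$. ∎

**Lemma 5 (Weight update).** *Let $g_k=\omega_k/\omega_{k-1}-1$. Then $|g_k|\le1/3$, and the comparator of Lemma 2 satisfies*
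$$\eta\sum_{k=1}^K\langle\omega^*-\omega_k,\,A_k-\hat\ell_{k-1}\rangle+\frac18\sum_{k=1}^K\langle\omega_{k-1},g_k^2\rangle\le1+2\lambda+2N\log M+2\alpha H^2K-\Xi .$$

*Proof.* Let
$$F(\theta)=\alpha(\theta-\theta_0)+\int_{-\infty}^\theta\min\{2CH,e^a\}\,da .$$
Then $\omega_k=F'(\theta_k)$ and $0\le F''\le F'$ almost everywhere, so $\log F'$ is 1-Lipschitz. Step 4 gives $|\theta_k-\theta_{k-1}|\le3\eta+\eta B+\lambda\le\frac1{10}$, which implies $|g_k|\le1/3$.

For $0\le k\le K$, define
$$G_k=\theta_0+\eta\sum_{l=1}^k(A_l-\hat\ell_{l-1})-\lambda R_{k+1}.$$
Unrolling step 4 shows that
$$e_k:=G_k-\theta_k=\eta(A_k-A_{k-1})-\lambda(R_{k+1}-R_{k-1}),\qquad |e_k|\le\tfrac1{10}.$$
Both $|A_{k+1}-A_k|$ and $|R_{k+1}-R_k|$ are at most $\sqrt{2\Delta_k}$. With $\eta\le\lambda/4$ and $\Delta_{-1}=0$, this gives $e_k^2\le\lambda^2(\frac{25}4\Delta_{k-1}+4\Delta_k)$. Since $\omega_k\le\frac43\omega_{k-1}$ and $\langle\omega_0,\Delta_0\rangle\le4$,
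$$2\sum_{k=0}^K\langle\omega_k,e_k^2\rangle\le25\lambda^2\sum_{k=0}^K\langle\omega_k,\Delta_k\rangle\le2\lambda+\frac\lambda2\sum_{k=1}^K\langle\omega_k,\Delta_k\rangle. \tag{7}$$

Write $\mathcal D(a,b)=F(a)-F(b)-F'(b)(a-b)$. For each fragment,
$$F(G_k)-F(G_{k-1})=\omega_k(G_k-G_{k-1})+\mathcal D(G_k,\theta_k)-\mathcal D(G_{k-1},\theta_k).$$
Within distance $\frac1{10}$ of $\theta_k$ we have $F''\le2\omega_k$, so $\mathcal D(G_k,\theta_k)\le\omega_ke_k^2$.

If $0\le F''\le\kappa$ between $a$ and $b$, then $\mathcal D(a,b)\ge(F'(a)-F'(b))^2/(2\kappa)$. Both $G_{k-1}$ and $\theta_k$ lie within $\frac1{10}$ of $\theta_{k-1}$, so we may take $\kappa=2\omega_{k-1}$. Also $|F'(G_{k-1})-\omega_{k-1}|\le2\omega_{k-1}|e_{k-1}|$. Using $(a-b)^2\ge a^2/2-b^2$,
$$\mathcal D(G_{k-1},\theta_k)\ge\frac{(\omega_k-F'(G_{k-1}))^2}{4\omega_{k-1}}\ge\frac18\omega_{k-1}g_k^2-\omega_{k-1}e_{k-1}^2 .$$
Sum over $k$ and over fragments. By (7) and $\langle F(G_0),1\rangle\le\langle e^{\theta_0},1\rangle\le1$,
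$$\langle F(G_K),1\rangle\le1+2\lambda+\eta\sum_{k=1}^K\langle\omega_k,A_k-\hat\ell_{k-1}\rangle-\Xi-\frac18\sum_{k=1}^K\langle\omega_{k-1},g_k^2\rangle .$$

On the other hand, $0\le\omega^*\le2CH$ and $G_K-\theta_0\ge-K$ imply $F(G_K)\ge\omega^*\big(G_K-\log(2CH)\big)-\alpha K$. Since $\log(2CH)-\theta_0+\lambda\le\log M$,
$$\langle F(G_K),1\rangle\ge\eta\sum_{k=1}^K\langle\omega^*,A_k-\hat\ell_{k-1}\rangle-2N\log M-2\alpha H^2K .$$
Combining the two bounds proves the lemma. ∎

### A.3 Completing the proof

First we bound the error of step 2. The true regression functions lie in $[\alpha,M]$. So each of the three fits has expected summed squared error at most $\delta$ per episode, and hence expected summed absolute error at most $\sqrt{H\delta}$. The logarithm is $1/\alpha$-Lipschitz on $[\alpha,M]$. By (2), for every $0\le\omega\le4CH$,
$$\langle\omega,|\hat\ell_k-\ell_{\omega_k}|\rangle\le\zeta:=3M\sqrt{H\delta}/\alpha. \tag{8}$$

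Add Lemmas 4 and 5, so that $\Xi$ cancels, and divide by $\eta K$. Since $1+3\lambda+2N\log M\le NB$, we get
$$\frac1K\sum_{k=1}^K(X_k-X_k')\le\frac{100NB^2}K+\frac\varepsilon8+4B\sqrt{M\delta},$$
where
$$X_k=\mathbb E_\rho e^{W_k}+\langle\omega^*,A_k-\hat\ell_{k-1}\rangle,\qquad X_k'=\mathbb E_\rho e^U+\langle\omega_k,A_U-\hat\ell_{k-1}\rangle-\frac{\langle\omega_{k-1},g_k^2\rangle}{8\eta}.$$
Lemma 2 and (8) give $X_k\ge1+J(\pi)-\varepsilon/100-\zeta$. Because $1/(8\eta)\ge12B$, Lemma 1 and (8) give $X_k'\le1+\Psi(\omega_k,U)+\varepsilon/16+\zeta$. The function $\Psi$ is concave in $\omega$. Hence, for every potential $U$,
$$J(\pi)-\Psi(\bar\omega,U)\le\frac{100NB^2}K+\frac\varepsilon4+2\zeta+4B\sqrt{M\delta}.$$

Take $U=\log(1+V^{\hat\pi})$ and apply Lemma 3. The policy fit satisfies $\sum_sd_{\bar\omega}(s)\|\pi_{\bar\omega}-\hat\pi\|_2^2\le\delta$, and $\sum_sd_{\bar\omega}(s)\le HM$. By Cauchy–Schwarz, the error term in Lemma 3 is at most $\frac12\sqrt{|\mathcal A|HM\delta}$. All terms that involve $\delta$ now total at most $8M\sqrt{|\mathcal A|H\delta}/\alpha=\varepsilon/4$. This proves Theorem 1. ∎

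## Appendix B  Proof of Theorem 2

**The gadget.** Fix an even integer $h\ge2$ and a hidden bit $\sigma$. There are start states $z_1,\dots,z_h$ and lane states $(l,b)$ for $1\le l\le h+1$ and $b\in\{0,1\}$. The states $z_l$ and $(l,b)$ have *level* $l$. The transitions are as follows.

- At $z_l$, action $b$ leads to $(l,b)$.
- At $(l,b)$ with $l\le h$, action 1 leads to $(l+1,b)$ and action 0 terminates.
- At $(h+1,b)$, both actions terminate, with reward 1 if $b=\sigma$.

All other rewards are zero, and the horizon is $h+2$. The optimal policy enters lane $\sigma$, advances to the last level and takes action 0. It earns 1 from every start state.

An instance consists of $128(m+3)$ disjoint gadgets with independent uniform bits. The initial distribution spreads mass $p$ evenly over all start states. The remaining mass is on a state that terminates at once with reward zero, where all policies considered take action 0.

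**A common step.** Fix the algorithm's random seed and a string of side information. No episode meets two gadgets, so the output in a gadget depends only on that gadget's bit.

Suppose that the output at $z_l$ does not depend on the bit for all $l\le h/2$. The gadget losses $\frac1h\sum_l(1-\hat\pi(\sigma|z_l))$ are then independent, lie in $[0,1]$, and have mean at least $1/4$. By Hoeffding's inequality, their average is below $3/16$ with probability at most $e^{-(m+3)}$. By a union bound, with probability at least $0.9$ it is at least $3/16$ for all $2^m$ strings at once.

Averaging over the seed, some instance has expected suboptimality at least $0.9\cdot\frac3{16}\,p>p/8$.

**Part (a).** Take $p=8\varepsilon$ and $h=2\lfloor N/(32\varepsilon)\rfloor$. The behavior picks a lane uniformly, advances once, and then takes action 0.

Cut the optimal episodes into single steps. The expected number of pieces is at most $1+8\varepsilon(h+1)\le2+N/2\le N$. Let $\rho_0$ be the mass of one start state. Every gadget step of the optimal policy has $\nu\le h\rho_0$ and $n\ge\rho_0/2$. So $C=2h$ suffices, and $C,H\le N/\varepsilon$.

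Each replayed episode spans two adjacent levels, and only those that start at $z_h$ depend on $\sigma$. By induction on $k$, the predictors after $k$ rounds do not depend on $\sigma$ at levels $l\le h-k$. With at most $h/2$ rounds, the common step gives expected suboptimality above $\varepsilon$. Hence at least $h/2+1>N/(32\varepsilon)$ rounds are needed.

**Part (b).** Take $p=1$ and $h=H-2$. The behavior picks a lane uniformly, advances to the last level and takes action 0. Without any cuts, the optimal policy is $(1,2)$-spliceable.

A window centered at level $l\le h-w$ contains only levels up to $l+w$, and its law does not depend on $\sigma$. By induction, the predictors after $k$ rounds do not depend on $\sigma$ at levels $l\le h-kw$. With at most $h/(2w)$ rounds, the common step gives expected suboptimality above $1/8$. ∎

## Appendix C  Remaining Proofs

**Proof of Corollary 1.** Condition on the earlier rounds. The examples are then fixed functions of a fresh episode, and each per-episode loss lies in $[0,2HM^2]$. Apply Hoeffding's inequality with a union bound over the class and over the at most $4K+5$ fits. With probability at least $1-\delta'$, every empirical loss is within $\delta/4$ of its mean. Every empirical minimizer is then $\delta$-accurate, and Theorem 1 applies. ∎

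**Proof of Proposition 1.** (a) Cut after every step. A one-step path has $\nu=d^\pi(s,a)P(o|s,a)$ and $n=d^D(s,a)P(o|s,a)$.

(b) Cut between legs. Let $\xi$ start at $s$, and let $\Pr_b(\xi|s)$ be the probability that $\mu_b$, started at $s$, begins with $\xi$. Then
$$\nu(\xi)\le C_0\sum_bd^{\mu_b}(s)\Pr\nolimits_b(\xi|s)\le\frac{C_0}p\,n(\xi).$$

(c) For a piece that starts at time $i$, track the sum $\sum_{t=i+1}^j\log\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}$. Cut at $s_j$ when this sum first exceeds 1. Within any piece, the actions after the first then have likelihood ratio at most $e$. The first state-action pair has occupancy ratio at most $C_0$, and the transition probabilities cancel. Hence $\nu\le(eC_0/p)\,n$.

Let $S$ be the final value of the tracked sum for a piece. Each of $a_2,\dots,a_T$ is counted in exactly one such sum, and the log-ratio of $a_1$ has nonnegative mean. So $\mathbb E_\pi\sum_{\rm pieces}S\le\mathrm{KL}(\pi\|\mu)$.

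By optional stopping, $e^{-S}$ has conditional mean at most 1 given the history at the start of its piece. The function $S+e^{-S}-1$ is nonnegative, and it is at least $1/e$ when $S>1$. Therefore
$$\mathrm{KL}(\pi\|\mu)\ge\mathbb E_\pi\sum_{\rm pieces}\big(S+e^{-S}-1\big)\ge\frac1e\,\mathbb E_\pi[\text{number of cuts}].$$
The number of pieces is one more than the number of cuts. ∎
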